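# SELF-AVERAGING OF EMPIRICAL ENTROPIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the covering or packing entropy of a class of classifiers, computed at radius $u$ on an i.i.d. sample of size $N$, is close to its expectation. For a fixed finite label set, any class and any distribution, we show that the ratio of the two tends to one as soon as the expectation is large compared with $1+\sqrt{Nu}$. For the covering entropy this threshold cannot be lowered. The example also disproves a concentration theorem stated by Audibert (2004).

We then show that this theorem becomes true, up to constants, if the radius is enlarged by a fixed factor arbitrarily close to one. It follows that the empirical entropy integral is concentrated. For labels in a bounded metric space and $L_p$ distances with $p<\infty$, we obtain a trade-off between radius and entropy which, for covering, is optimal over all such label spaces. The proofs rest on inequalities of Loomis–Whitney type for entropies.

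**Contents.** 1. Setup and notations. 2. Known concentration results. 3. Fluctuations of the empirical entropies. 4. A Loomis–Whitney inequality for entropies. 5. Proofs.

*Key words and phrases.* Empirical entropy, covering and packing numbers, concentration, convex distance, Gibbs weights.

## 1. Setup and notations

Let $X_1,\dots,X_N$ be i.i.d. points of a space $\mathcal X$, and let $\mathcal F$ be a non-empty class of functions from $\mathcal X$ to a label set $\mathcal Y$. Unless stated otherwise, $2\le|\mathcal Y|<\infty$ and
$$\bar{\mathbb P}_{f,g}\triangleq\frac1N\sum_{i=1}^N\mathbb 1_{f(X_i)\ne g(X_i)} .$$
We write $[N]=\{1,\dots,N\}$. The letters $c,C$ denote positive universal constants, and $C_{\mathcal Y}$ denotes a universal multiple of $\log|\mathcal Y|$. Their values may change between occurrences.

### 1.1. Empirical entropies

A *$u$-net* is a set of functions, not necessarily in $\mathcal F$, such that every $f\in\mathcal F$ satisfies $\bar{\mathbb P}_{f,g}\le u$ for some $g$ in the set. Its elements are called centers. The covering entropy $H(u)$ is the logarithm of the smallest size of a $u$-net.

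A subset of $\mathcal F$ is *$u$-separated* if its pairwise distances exceed $u$. The packing entropy is the logarithm of the largest size of such a subset.

The symbol $\mathcal H(u)$ stands for either entropy, the same one throughout a statement. A prime indicates that an independent sample of the same size is used. We assume that the entropies are measurable functions of the sample.

### 1.2. The question

Audibert [2] uses $H(u)$ as an observable measure of complexity. To pass from one sample to another, he relies on his Theorem 4.1, which states that $H(u)$ fluctuates by at most about $1+\sqrt{\mathbb EH(u)}$ at every radius. We shall see that this is false. We therefore ask: *at which radii does a single sample reveal the entropy, and what can be said at the other radii?*

Section 2 reviews what is known and Section 3 gives the answers. Section 4 presents the deterministic tools. Section 5 contains the proofs.

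## 2. Known concentration results

At radius zero, $\mathcal H$ is the VC entropy. Boucheron, Lugosi and Massart [3] proved that it is self-bounding, so that its variance is at most a constant times its mean. Antos, Kégl, Linder and Lugosi [1] treated the empirical fat-shattering dimension by the same method.

Two elementary arguments reach positive radii. Bounded differences give fluctuations of order at most $\sqrt N$. Counting the points of a Hamming ball gives $0\le\mathcal H(0)-\mathcal H(u)\le Nu\log(e|\mathcal Y|/u)$ for $u\le1$. Together with [3], they show that $\mathcal H(u)/\mathbb E\mathcal H(u)\to1$ when
$$\mathbb E\mathcal H(u)\gg\min\{\sqrt N,\ 1+Nu\log(e/u)\}.\tag{2.1}$$

Other methods lose constant factors. Symmetrization [7] and bracketing [2, Theorem 3.16] compare empirical and true distances when $Nu$ dominates the entropy. Subadditivity gives deviation bounds with a factor two [12], and this factor cannot be removed for general subadditive functions [14]. We know of no earlier valid result that gives the constant one for arbitrary classes beyond (2.1).

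Our upper bounds use the convex distance inequality in the following form.

**Theorem 2.1** (Talagrand [13, Theorem 4.1.1]). *Let $\mathcal A\subset\mathcal X^N$ have positive probability and let $t>0$. Call $S\subset[N]$ admissible for $x\in\mathcal X^N$ if $x$ agrees outside $S$ with some element of $\mathcal A$. For all $x$ outside a set of probability at most $e^{-t}/\mathbb P(\mathcal A)$, there is a distribution $\nu$ on the admissible sets such that $\sum_i\nu(i\in S)^2\le4t$.*

## 3. Fluctuations of the empirical entropies

### 3.1. At a fixed radius

**Theorem 3.1.** *Let $\mathcal Y$ be finite, $u\ge0$ and $\mathcal H=\mathcal H(u)$. For all $h\ge0$, $t\ge1$ and $0<\beta\le1$,*
$$\mathbb P\{\mathcal H\le h\}\ \mathbb P\Big\{\mathcal H>(1+\beta)h+C_{\mathcal Y}\Big(\sqrt{\tfrac{Nut}{\beta}}+\tfrac t\beta\Big)\Big\}\le e^{-t}.\tag{3.1}$$
*With probability at least $1-4e^{-t}$,*
$$|\mathcal H-\mathbb E\mathcal H|\le C_{\mathcal Y}\Big[(Nut\,\mathbb E\mathcal H)^{1/3}+\sqrt{(\mathbb E\mathcal H+Nu)\,t}+t\Big].\tag{3.2}$$
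*In particular, for a fixed label set, $\mathcal H/\mathbb E\mathcal H\to1$ in probability along any sequence of classes, distributions, sample sizes and radii such that $\mathbb E\mathcal H/(1+\sqrt{Nu})\to\infty$.*

*Proof.* See Section 5.3. □

The threshold $\sqrt{Nu}$ is optimal.

**Theorem 3.2.** *For every sufficiently large integer $k$ and every $N\ge8k$, there are a distribution and a finite class of binary classifiers such that, with $u=k/N$,*
$$\mathbb EH(u)\le C\sqrt k,\qquad\mathbb P\{H(u)=0\}\ge c,\qquad\mathbb P\Big\{H\Big(u+\tfrac{\sqrt k}{2N}\Big)\ge c\sqrt k\Big\}\ge c .$$

*Proof.* See Section 5.4. □

*Remark 3.1.* In this example both $\mathbb EH(u)$ and $\mathbb E|H(u)-\mathbb EH(u)|$ have order $\sqrt k$. Each of the three assertions of [2, Theorem 4.1] would bound the second quantity by $Ck^{1/4}$, so all three fail. The proof in [2, Section 6.10] bounds the log-size of a minimal subnet from below by the Shannon entropy of a projection of the whole net. That step is not valid at positive radius.

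*Remark 3.2.* Suppose that $\mathbb E\mathcal H(u)\ge c\min\{u^{-q},N^{q/(1+q)}\}$ for some $q>0$. Then Theorem 3.1 applies whenever $u=o(N^{-1/(1+2q)})$. This range includes the critical radius $N^{-1/(1+q)}$, at which the entropy and $Nu$ balance. For $q\le1$, condition (2.1) misses that radius.

### 3.2. With an enlarged radius

A small enlargement of the radius removes all dependence on $Nu$.

**Theorem 3.3.** *Let $\mathcal Y$ be finite, $u>0$, $0<\alpha\le1$ and $t\ge1$. With probability at least $1-e^{-t}$,*
$$\sqrt{\mathcal H'((1+\alpha)u)}\le\sqrt{\mathcal H(u)}+\sqrt{C_{\mathcal Y}\,t/\alpha}.\tag{3.3}$$
*The same holds when either of the two entropies is replaced by its expectation.*

*Proof.* See Section 5.6. □

Squaring (3.3) gives the three assertions of [2, Theorem 4.1], with an enlarged radius and with constants depending on $\alpha$. Theorem 3.2, with $\alpha=1/(2\sqrt k)$, shows that the order $\alpha^{-1/2}$ is optimal for the covering entropy.

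Chaining bounds involve the entropy integral $J\triangleq\int_0^1\sqrt{\mathcal H(u)/u}\,du$, in which a change of radius costs little.

**Corollary 3.4.** *Let $\mathcal Y$ be finite, $0<\alpha\le1$ and $t\ge1$. With probability at least $1-e^{-t}$, we have $J'\le(1+\alpha)J+\sqrt{C_{\mathcal Y}t/\alpha}$. Moreover,*
$$\mathbb E|J-\mathbb EJ|\le C_{\mathcal Y}(1+\mathbb EJ)^{1/3}.$$

*Proof.* See Section 5.6. □

### 3.3. With labels in a metric space

Now let $(\mathcal Y,\rho)$ be any metric space of diameter at most one, and let $1\le p<\infty$. Define the entropies with $\frac1N\sum_i\rho(f(X_i),g(X_i))^p$ in place of $\bar{\mathbb P}_{f,g}$. Thus $u$ is the $p$-th power of an empirical $L_p$ radius. This covers, for instance, the empirical $L_2$ entropy of any class with values in $[0,1]$.

**Theorem 3.5.** *Let $u>0$, $h\ge0$, $t\ge1$, $0<\alpha,\beta\le1$ and $m\triangleq\lceil4(32/\beta)^p/\alpha\rceil$. Then*
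$$\mathbb P\{\mathcal H(u)\le h\}\ \mathbb P\Big\{\mathcal H\Big((1+\alpha)u+\frac{64mt}N\Big)>(1+\beta)h+3\log m\Big\}\le e^{-t}.$$

*Proof.* See Section 5.5. □

One might expect the two relative errors to have separate costs, such as $1/\alpha+1/\beta^p$. In fact the product $1/(\alpha\beta^p)$ is necessary.

**Theorem 3.6.** *For each $p\ge1$ there is $c_p>0$ with the following property. For all $0<\alpha,\beta\le c_p$, there are arbitrarily large $h$ for which one can find a finite metric space $\mathcal Y$ of diameter one, a class, a distribution, $N$ and $u>0$ such that*
$$\mathbb P\{H(u)\le h\}\ge c,\qquad\mathbb P\Big\{H\Big((1+\alpha)u+\frac{c_p}{\alpha\beta^pN}\Big)\ge(1+2\beta)h\Big\}\ge c .$$

*Proof.* See Section 5.7. □

*Remark 3.3.* Our lower bounds concern the covering entropy only, and Theorem 3.6 uses a specially built label space. We do not know whether the first term of (3.2) is needed for binary labels.

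## 4. A Loomis–Whitney inequality for entropies

Fix points $x_1,\dots,x_N$, possibly with repetitions. For $I\subset[N]$, put
$$d_I(f,g)\triangleq\sum_{i\in I}\rho(f(x_i),g(x_i))^p,$$
and let $\mathcal H_I(k)$ be the entropy at level $k$ for $d_I$. Classification is the case $p=1$ with the $0$–$1$ metric. We write $d_{-I}$ and $\mathcal H_{-I}$ for the quantities attached to $[N]\setminus I$.

At level zero, the Loomis–Whitney inequality [11] implies that among many disjoint blocks of coordinates, one can be deleted with a small relative loss of entropy. The next theorem extends this to positive levels.

**Theorem 4.1.** *Let $k>0$, $0<\alpha,\beta\le1$ and $m\ge4(32/\beta)^p/\alpha$. Let $B_0,\dots,B_m$ be disjoint subsets of $[N]$ with $\mathcal H_{-B_j}(k)\le h$ for all $j$. Then*
$$\mathcal H_{[N]}((1+\alpha)k)\le(1+\beta)h+3\log m .$$

*Proof.* See Section 5.2. □

*Remark 4.1.* For covering, the order $1/(\alpha\beta)$ of the number of blocks is optimal already with binary labels. Take the points $(a,q,i)\in[g]\times[Q]\times[r]$ and the functions $\mathbb 1_{\sigma_a=q}$ indexed by $\sigma\in[Q]^g$. Form one block for each pair $(a,i)$. After deleting any block, $Q^{g-1}$ centers suffice at level $r-1$. Without deletion, $Q^g$ centers are needed at every level below $r$. So $gr$ blocks are not enough for $\alpha=1/r$, $\beta=1/g$ and large $Q$.

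Theorems 3.1 and 4.1 both come from the following lemma. Its first part is the usual telescoping argument for Gibbs weights [5]. Its second part uses exponential clocks, as in the rounding schemes of [4].

**Lemma 4.2.** *Let $D_1,\dots,D_m$ be pseudo-distances on a set $E$, let $G\subset E$ be finite and non-empty, and let $\gamma>0$. Write $D_{\le j}=\sum_{i\le j}D_i$ and $D_{<j}=D_{\le j-1}$, and define*
$$Z_j(f)\triangleq\sum_{g\in G}e^{-\gamma D_{\le j}(f,g)},\qquad L_j(f)\triangleq\log\frac{Z_{j-1}(f)}{Z_j(f)}\ge0 .$$

*(i) For every $f$, we have $\sum_jL_j(f)\le\log|G|+\gamma\min_{g\in G}D_{\le m}(f,g)$.*

*(ii) For every $j$ and $a,b>0$, there is a random set $\Sigma\subset E$ such that each $f$ with $L_j(f)\le b$ belongs to $\Sigma$ with probability at least $\frac12e^{-a-b}$, and*
$$f,f'\in\Sigma,\quad\gamma D_{<j}(f,f')\le a\quad\Longrightarrow\quad\gamma D_j(f,f')\le4b .$$

*Proof.* See Section 5.1. □

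## 5. Proofs

### 5.1. Proof of Lemma 4.2

For (i), the sum equals $\log|G|-\log Z_m(f)$, and $Z_m(f)$ is at least its largest term.

For (ii), put $W_f(g)=e^{-\gamma D_{<j}(f,g)}$, regarded as a measure on $G$, and $G_f=\{g\in G:\gamma D_j(f,g)\le2b\}$. Suppose that $L_j(f)\le b$. Then $\pi=W_f(G_f)/W_f(G)$ satisfies $e^{-b}\le\pi+(1-\pi)e^{-2b}$. Hence $\pi\ge1/(1+e^b)$, that is,
$$W_f(G\setminus G_f)\le e^bW_f(G_f).$$

Let $(\xi_g)_{g\in G}$ be independent standard exponential variables. With $\min\emptyset=\infty$, set
$$\tau_f=\min_{g\in G_f}\frac{\xi_g}{W_f(g)},\qquad\bar\tau_f=\min_{g\notin G_f}\frac{\xi_g}{W_f(g)},\qquad\Sigma=\{f:e^a\tau_f<\bar\tau_f\}.$$
The two minima are independent exponential variables with rates $W_f(G_f)$ and $W_f(G\setminus G_f)$. So $L_j(f)\le b$ implies $\mathbb P(f\in\Sigma)\ge1/(1+e^{a+b})\ge\frac12e^{-a-b}$.

Let $f,f'\in\Sigma$ with $\gamma D_{<j}(f,f')\le a$. By the triangle inequality, $e^{-a}\le W_f/W_{f'}\le e^a$. If $G_f$ and $G_{f'}$ were disjoint, we would have $e^a\tau_f<\bar\tau_f\le e^a\tau_{f'}$. By symmetry we would also have $\tau_{f'}<\tau_f$, which is impossible. So the two sets meet, and $\gamma D_j(f,f')\le4b$. □

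### 5.2. Proof of Theorem 4.1

For $1\le j\le m$, let $D_j=d_{B_j}^{1/p}$. Put $\kappa=m^{1-1/p}k^{1/p}$. By Hölder's inequality, for $0\le j\le m$,
$$d_{-B_j}(f,g)\le k\quad\Longrightarrow\quad\sum_{1\le i\le m,\ i\ne j}D_i(f,g)\le\kappa .\tag{5.1}$$
Let $G$ be a $k$-net for $d_{-B_0}$ with $|G|\le e^h$. It exists in both cases, since a largest separated set is a net. Apply Lemma 4.2 with
$$a=\frac{\beta(h+1)}2,\qquad\gamma=\frac a{2\kappa},\qquad b=\frac{2(h+1)}m .$$
By part (i) and (5.1), $\sum_jL_j(f)\le h+a/2\le mb$ for $f\in\mathcal F$. So the sets $\mathcal F_j=\{f\in\mathcal F:L_j(f)\le b\}$ cover $\mathcal F$. Moreover,
$$(4b/\gamma)^p=(32/\beta)^pk/m\le\alpha k/4 .$$

Fix $j$ and put $\Lambda=a+b+\log2$. Part (ii) gives a random set $\Sigma$, containing each element of $\mathcal F_j$ with probability at least $e^{-\Lambda}$, such that
$$f,f'\in\Sigma,\quad D_{<j}(f,f')\le2\kappa\quad\Longrightarrow\quad d_{B_j}(f,f')\le\alpha k/4 .\tag{5.2}$$

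*Packing.* Let $T\subset\mathcal F$ be finite and $(1+\alpha)k$-separated. By (5.1) and (5.2), $T\cap\Sigma$ is $k$-separated for $d_{-B_j}$, so it has at most $e^h$ elements. Taking expectations gives $|T\cap\mathcal F_j|\le e^{h+\Lambda}$. Hence $|T|\le me^{h+\Lambda}$.

*Covering.* Let $w$ be a center of a minimal $k$-net for $d_{-B_j}$, and consider its cell $\{f\in\mathcal F_j:d_{-B_j}(f,w)\le k\}$. Any two elements of the cell satisfy $D_{<j}\le2\kappa$. By (5.2), a subset of the cell which is $\alpha k/4$-separated for $d_{B_j}$ meets $\Sigma$ at most once. It therefore has at most $e^\Lambda$ elements. A largest such subset provides, for each $f$ in the cell, a function $w'$ with $d_{B_j}(f,w')\le\alpha k/4$.

It remains to splice $w$ and $w'$, allowing for repeated points. For a sample point $z$, let $\theta(z)$ be the fraction of its occurrences that lie in $B_j$. For $l\in[m]$, let $w_l(z)=w'(z)$ if $\theta(z)\ge\min(l/m,1/2)$, and $w_l(z)=w(z)$ otherwise. The proportion of the $l$ choosing $w'$ is at most $2\theta(z)$. The proportion choosing $w$ is at most $(1+2/m)(1-\theta(z))$. Thus
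$$\frac1m\sum_ld_{[N]}(f,w_l)\le\Big(1+\frac2m\Big)k+\frac{\alpha k}2\le(1+\alpha)k,$$
and one of the $w_l$ covers $f$. Altogether we have used at most $m^2e^{h+\Lambda}$ centers.

Since $m\ge128/\beta$, we have $a+b\le\beta(h+1)$ and $h+\Lambda+2\log m\le(1+\beta)h+3\log m$. □

### 5.3. Proof of Theorem 3.1

We first extract nearly disjoint sets from Theorem 2.1. This lemma also holds in the setting of Section 3.3.

**Lemma 5.1.** *Suppose that $\mathbb P\{\mathcal H(u)\le h\}>0$, and put $k=Nu$. Every sample outside a set of probability at most $e^{-t}/\mathbb P\{\mathcal H(u)\le h\}$ has the following property. For every $m\ge2$, there are $S_1,\dots,S_m\subset[N]$ such that, for all $j$,*
$$\mathcal H_{-S_j}(k)\le h,\qquad\sum_{j'\ne j}|S_j\cap S_{j'}|\le16mt .$$

*Proof.* Apply Theorem 2.1 to $\mathcal A=\{\mathcal H(u)\le h\}$. Deleting coordinates does not increase either entropy, so every admissible $S$ satisfies $\mathcal H_{-S}(k)\le h$.

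Draw $2m$ independent sets from $\nu$. Two of them have expected intersection at most $4t$. For some outcome, the sum of the intersection sizes over all ordered pairs is therefore at most $16m^2t$. At least $m$ of the sets then have total intersection at most $16mt$ with the others. Keep $m$ of these. □

Fix a sample with this property. We identify functions with their traces in $\mathcal Y^N$ and set
$$m=\Big\lceil\frac{400k}\beta+\frac{4\cdot10^6\,t}{\beta^2}\Big\rceil,\qquad\sigma=4\sqrt{mt},\qquad K=2k+3\sigma .$$
Then $80K\le0.4\beta m+0.48\beta m<\beta m$. Let $n_i$ be the number of sets $S_j$ containing $i$. For every $j$,
$$\sum_{i\in S_j}(n_i-1)\le\sigma^2 .\tag{5.3}$$

*First step: two applications of Lemma 4.2.* Some $j\ne1$ satisfies $|S_1\cap S_j|\le32t\le3\sigma$. Splice a $k$-net for $d_{-S_1}$, used outside $S_1$, with a $k$-net for $d_{-S_j}$, used on $S_1$. This gives $G\subset\mathcal Y^N$ with $|G|\le e^{2h}$ such that every $f\in\mathcal F$ is within Hamming distance $K$ of $G$.

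Define two families of pseudo-distances:
$$D_j^{(1)}(f,g)=\sum_{i\in S_j}\frac{\mathbb 1_{f_i\ne g_i}}{\max(n_i,\sigma)},\qquad D_j^{(2)}(f,g)=\sum_{i\in S_j}\frac{\mathbb 1_{f_i\ne g_i}}{n_i}.$$
For each family, the sum over $j$ is at most $d_{[N]}$. Apply Lemma 4.2 to both with
$$a=\frac{\beta(h+1)}4,\qquad\gamma=\frac aK,\qquad b=\frac{5(h+1)}m .$$
By part (i), $\sum_j(L_j^{(1)}+L_j^{(2)})\le2(2h+a)\le mb$ on $\mathcal F$. So the sets
$$\mathcal F_j=\{f\in\mathcal F:L_j^{(1)}(f)\le b,\ L_j^{(2)}(f)\le b\}$$
cover $\mathcal F$. Note that $4b/\gamma=80K/(\beta m)<1$.

Fix $j$, and draw the two random sets $\Sigma^{(1)},\Sigma^{(2)}$ of part (ii) independently. Let $f,f'$ belong to both and satisfy $d_{-S_j}(f,f')\le2k$. Put $\Delta=\{i\in S_j:f_i\ne f_i'\}$.

By (5.3), $D_{<j}^{(1)}(f,f')\le2k+\sigma\le K$, and hence $D_j^{(1)}(f,f')<1$. So $\Delta$ contains fewer than $\sigma$ indices with $n_i\le\sigma$. By (5.3) again, $S_j$ contains at most $\sigma^2/(\sigma-1)\le2\sigma$ indices with $n_i>\sigma$. Thus $|\Delta|\le3\sigma$.

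It follows that $D_{<j}^{(2)}(f,f')\le d_{[N]}(f,f')\le K$, and hence $D_j^{(2)}(f,f')<1$. We have proved that
$$|\Delta|\le3\sigma,\qquad\sum_{i\in\Delta}\frac1{n_i}<1 .\tag{5.4}$$

*Second step: removing the remaining disagreements.* A set satisfying (5.4) contains no index with $n_i=1$. Using $e^{-y}\le1/(ey)$ and (5.3), the number of such subsets of $S_j$ is at most
$$e^\sigma\prod_{i\in S_j,\ n_i\ge2}(1+e^{-\sigma/n_i})\le\exp\Big(\sigma+\sum_{i\in S_j}\frac{2(n_i-1)}{e\sigma}\Big)\le e^{2\sigma}.$$
Join two distinct words of $\mathcal Y^{S_j}$ when their disagreement set satisfies (5.4). This graph has a proper coloring with at most $e^{2\sigma}|\mathcal Y|^{3\sigma}$ colors.

Choose a color uniformly and independently. Let $\Sigma$ consist of the elements of $\Sigma^{(1)}\cap\Sigma^{(2)}$ whose restriction to $S_j$ has that color. Each element of $\mathcal F_j$ belongs to $\Sigma$ with probability at least $e^{-\Lambda}$, where
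$$\Lambda=2(a+b+\log2)+2\sigma+3\sigma\log|\mathcal Y| .$$
Moreover,
$$f,f'\in\Sigma,\quad d_{-S_j}(f,f')\le2k\quad\Longrightarrow\quad f=f'\text{ on }S_j .\tag{5.5}$$

*Third step: counting.* If $T\subset\mathcal F$ is $k$-separated, then by (5.5) the set $T\cap\Sigma$ is $k$-separated for $d_{-S_j}$. In the packing case this gives $|T\cap\mathcal F_j|\le e^{h+\Lambda}$.

In the covering case, take a center $w$ of a minimal $k$-net for $d_{-S_j}$ and its cell in $\mathcal F_j$. By (5.5), elements of the cell with distinct restrictions to $S_j$ cannot both lie in $\Sigma$. So there are at most $e^\Lambda$ such restrictions. For each of them, overwrite $w$ by that restriction at the points $x_i$, $i\in S_j$. The resulting functions cover the cell at level $k$ on the whole sample.

In both cases $\mathcal H\le h+\Lambda+\log m$. Now $2a+2b\le\beta(h+1)$ and $\log m\le\sigma\le C(\sqrt{kt/\beta}+t/\beta)$. This proves (3.1).

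*Fourth step: deviations.* Let $M$ be a median of $\mathcal H$, and let
$$\delta=\inf_{0<\beta\le1}\Big\{\beta M+C_{\mathcal Y}\big(\sqrt{kt/\beta}+t/\beta\big)\Big\}.$$
Apply (3.1) with $h=M$, and then with $h<M-\delta$. We obtain $\mathbb P\{|\mathcal H-M|>\delta\}\le4e^{-t}$. For $M>0$, choose
$$\beta=\min\big\{1,\max\{(kt/M^2)^{1/3},(t/M)^{1/2}\}\big\},$$
and for $M=0$ choose $\beta=1$. Then $\delta\le C_{\mathcal Y}[(ktM)^{1/3}+\sqrt{(M+k)t}+t]$.

Integrating the tail bounds $|\mathbb E\mathcal H-M|$ by a multiple of this expression at $t=1$. Since $M\le2\mathbb E\mathcal H$, inequality (3.2) follows. The last assertion is immediate from (3.2). □

### 5.4. Proof of Theorem 3.2

The class is a random energy model [6] whose length depends on the sample. Put
$$\varphi(n)=\mathbb P\{\mathrm{Bin}(n,1/8)>k\},\qquad g=\Big\lfloor\frac1{2\varphi(4k)}\Big\rfloor .$$
For large $k$ we have $g\ge1/(4\varphi(4k))$. Let $\mathcal X=\{0,1\}^g$ and let $\mathcal F$ consist of the $g$ coordinate maps. With probability $4k/N$, a point is *active* and has independent Bernoulli$(1/8)$ coordinates. Otherwise it is zero.

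The number $n$ of active points is binomial, with mean $4k$ and variance between $2k$ and $4k$. Given the active positions, the traces of the $g$ functions are independent random subsets of these positions. Call the size of a trace its weight. Let $\ell=\lceil\sqrt k\rceil$. By the Berry–Esseen theorem, the events $\{n\le4k\}$ and $\{10\ell\le n-4k\le20\ell\}$ each have probability at least $c$.

*Upper bounds.* The zero function and the functions of weight greater than $k$ form a $u$-net. Given $n\le4k$, there is no function of weight greater than $k$ with probability at least $1/2$. Hence $\mathbb P\{H(u)=0\}\ge c$.

Deleting a random trial shows that $\varphi(n)\ge\frac{n-k}{n+1}\varphi(n+1)$. So $\varphi(n+1)\le2\varphi(n)$ for $n\ge4k$. By Jensen's inequality,
$$\mathbb EH(u)\le\mathbb E\log(1+g\varphi(n))\le1+\mathbb E(n-4k)_+\le1+2\sqrt k .$$

*Lower bound.* Let $b(n,j)=\mathbb P\{\mathrm{Bin}(n,1/8)=j\}$. Uniformly for $n=4k+O(\ell)$ and $j=k+O(\ell)$,
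$$\frac{b(n+1,j)}{b(n,j)}\to\frac76,\qquad\frac{b(n,j+1)}{b(n,j)}\to\frac37 .$$
For $n=4k$, the second ratio is at most $3/7$ for all $j\ge k$. Thus $\varphi(4k)\le b(4k,k)$.

Condition on $n$ with $10\ell\le n-4k\le20\ell$. Since $(7/6)^{10}\cdot3/7>2$, we get $g\,b(n,k+\ell)\ge\frac14\,1.9^\ell$ for large $k$. So, with probability tending to one, at least $R=\lceil1.5^\ell\rceil$ functions have weight exactly $k+\ell$. Given the weights, the first $R$ of them are independent uniform subsets of that size.

Fix a set $W$ of $j$ active positions. It is within distance $k+\ell/2$ of such a subset $f$ only if $|f\cap W|\ge j/2+\ell/4$. This forces $j\ge\ell/2$. The mean of $|f\cap W|$ is at most $0.3j$. By Hoeffding's inequality for sampling without replacement [8], the event has probability at most
$$e^{-0.08j}\le\varepsilon\triangleq e^{-0.04\ell}.$$

Apply Hoeffding's inequality again, with a union bound over $W$. Except with probability $2^ne^{-2R\varepsilon^2}\to0$, no center covers more than $2\varepsilon R$ of the $R$ functions. The entropy at level $k+\ell/2$ is then at least $0.04\ell-\log2$. □

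### 5.5. Proof of Theorem 3.5

Apply Lemma 5.1 with $m+1$ sets $S_0,\dots,S_m$. Let $B_j$ consist of the indices which belong to $S_j$ and to no other set. The $B_j$ are disjoint, and $|S_j\setminus B_j|\le32mt$.

Each coordinate contributes at most one to the distance, so $\mathcal H_{-B_j}(k+32mt)\le h$. Theorem 4.1 gives the result, because $(1+\alpha)(k+32mt)\le(1+\alpha)k+64mt$. □

### 5.6. Proof of Theorem 3.3 and Corollary 3.4

Keep the sets of Section 5.5, with $p=1$ and finite $\mathcal Y$. Splitting the class according to its labels on $S_j\setminus B_j$ gives
$$\mathcal H_{-B_j}(k)\le h+32mt\log|\mathcal Y| .$$
For covering, this uses the overwriting of centers from Section 5.3. Theorem 4.1 now yields, for every $0<\beta\le1$,
$$\mathbb P\{\mathcal H(u)\le h\}\ \mathbb P\Big\{\mathcal H((1+\alpha)u)>(1+\beta)h+\frac{s^2}\beta\Big\}\le e^{-t},\qquad s^2=\frac{C_{\mathcal Y}t}\alpha .$$
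With $\beta=\min(1,s/\sqrt h)$, the second threshold is at most $(\sqrt h+s)^2$.

Let $V(u)=\big(\sqrt{\mathcal H'((1+\alpha)u)}-\sqrt{\mathcal H(u)}\big)_+$, and let $\Phi$ be the distribution function of $\mathcal H(u)$. The variable $\Phi(\mathcal H(u))$ stochastically dominates a uniform one. Conditioning on the first sample therefore gives
$$\mathbb P\{V(u)>s\}\le\mathbb E\min\Big\{1,\frac{e^{-t}}{\Phi(\mathcal H(u))}\Big\}\le(1+t)e^{-t}.$$
After enlarging the constant, we obtain
$$\mathbb E\exp\big(\alpha V(u)^2/C_{\mathcal Y}\big)\le2,\tag{5.6}$$
which implies (3.3).

By Minkowski's inequality, replacing one entropy by its expectation replaces $V^2$ by its conditional expectation given the other sample. By Jensen's inequality, this conditional expectation also satisfies the bound (5.6). Theorem 3.3 follows.

The entropies vanish for $u\ge1$, so a change of variable gives
$$J'\le\sqrt{1+\alpha}\,(J+2\bar V),\qquad\bar V=\int_0^1V(u)\frac{du}{2\sqrt u}.$$
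By Jensen's inequality, $\bar V$ satisfies (5.6). This proves the first assertion of the corollary. It also gives
$$\mathbb E|J-\mathbb EJ|\le2\mathbb E(J'-J)_+\le2\alpha\mathbb EJ+\sqrt{C_{\mathcal Y}/\alpha}.$$
Take $\alpha=(1+\mathbb EJ)^{-2/3}$. □

### 5.7. Proof of Theorem 3.6

The metrics below are related to quotients of a Hamming space by a code, as studied in [9]. Set
$$r=\Big\lfloor\frac1{4\beta}\Big\rfloor,\quad\eta=\frac1{2r},\quad\ell=\Big\lfloor\frac1{4\alpha(4\eta)^p}\Big\rfloor,\quad N=\ell^2,\quad k=N\eta^p,\quad u=\frac kN .$$
For $c_p$ small enough, $\ell$ is large and
$$2\beta\le\eta\le\frac14,\qquad4^{-p}\ell\le k,\qquad\alpha k+\frac{c_p}{\alpha\beta^p}<4^{-p}\ell .\tag{5.7}$$

Let the inputs be uniform on $[N]$, and put $n=\lceil(1-1/e)N\rceil$. The number $U$ of distinct observed inputs is asymptotically normal, with mean $(1-1/e)N+O(1)$ and variance asymptotic to $(e^{-1}-2e^{-2})N$ [10]. So the events $\{U\ge n\}$ and $\{U\le n-\ell\}$ each have probability at least $c$.

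*Construction.* Call the $\ell$-subsets of $[N]$ *types*. Take any prime $Q\ge\binom N\ell^2$. Give each type $T$ a direction
$$e_T=(1,s_T,\dots,s_T^{r-1})\in\mathbb F_Q^r,$$
with distinct values $s_T$. Any $r$ or fewer of these directions are linearly independent.

Consider the following bipartite graph.

- Its *points* are the pairs $(v,A)$ with $v\in\mathbb F_Q^r$, $A\subset[N]$ and $|A|=n$.
- Its *lines* are the pairs formed by a type $T$ and a coset of $\mathbb F_Qe_T$.
- The point $(v,A)$ is adjacent to a line when $v$ belongs to the coset and $T\subset A$.

For $z\in[N]$, give the edges at a line of type $T$ length $1/2$ if $z\in T$, and length $\eta$ otherwise. Let $\rho_z$ be the path distance truncated at one. Let $\mathcal Y$ be the disjoint union of these $N$ metric spaces, with distance one between different copies.

Each vertex defines a function, which sends $z$ to the copy of that vertex in the $z$-th space. Let $\mathcal F$ consist of the functions defined by points. Put $h=(r-\frac12)\log Q$, which can be made arbitrarily large through $Q$.

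*The case $U\le n-\ell$.* Every $A$ contains a type disjoint from the sample. The line of that type through $v$ is at $\rho_z$-distance at most $\eta$ from $(v,A)$ for every observed $z$. The lines therefore form a $u$-net. Their number is $\binom N\ell Q^{r-1}\le e^h$.

*The case $U\ge n$.* Fix $A$ contained in the set of observed inputs, and consider $(v,A)$ and $(v',A)$ with $v\ne v'$. If they have no common neighbor, then $\rho_z\ge4\eta$ for all $z$, and $d_{[N]}\ge4^pk$.

Otherwise $v-v'$ is a non-zero multiple of $e_T$ for some $T\subset A$, and $\rho_z\ge2\eta$ for all $z$. For $z\in T$ we claim that $\rho_z=1$. A path passing through a line whose type contains $z$ has length at least one. Any other path avoids the type $T$. By linear independence it passes through at least $r$ lines, so its length is at least $2r\eta=1$. All elements of $T$ are observed, and therefore
$$d_{[N]}\ge(N-\ell)(2\eta)^p+\ell\ge2^p(k+4^{-p}\ell).$$

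By (5.7), this last bound also holds when there is no common neighbor. By Minkowski's inequality, no center covers two of these $Q^r$ functions at a level below $k+4^{-p}\ell$. The entropy at every such level is thus at least
$$r\log Q\ge(1+\eta)h\ge(1+2\beta)h .$$
The last inequality of (5.7) completes the proof. □

## References

1. A. Antos, B. Kégl, T. Linder and G. Lugosi, *Data-dependent margin-based generalization bounds for classification*, J. Mach. Learn. Res. **3** (2002), 73–98.
2. J.-Y. Audibert, *Classification under polynomial entropy and margin assumptions and randomized estimators*, Prépublication 908, Laboratoire de Probabilités et Modèles Aléatoires, 2004.
3. S. Boucheron, G. Lugosi and P. Massart, *A sharp concentration inequality with applications*, Random Structures Algorithms **16** (2000), 277–292.
4. N. Buchbinder, J. Naor and R. Schwartz, *Simplex partitioning via exponential clocks and the multiway cut problem*, Proc. STOC, 2013.
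5. N. Cesa-Bianchi and G. Lugosi, *Prediction, learning, and games*, Cambridge University Press, 2006.
6. B. Derrida, *Random-energy model: an exactly solvable model of disordered systems*, Phys. Rev. B **24** (1981), 2613–2626.
7. E. Giné and J. Zinn, *Some limit theorems for empirical processes*, Ann. Probab. **12** (1984), 929–989.
8. W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.
9. S. Khot and A. Naor, *Nonembeddability theorems via Fourier analysis*, Math. Ann. **334** (2006), 821–852.
10. V. F. Kolchin, B. A. Sevast'yanov and V. P. Chistyakov, *Random allocations*, Winston, 1978.
11. L. H. Loomis and H. Whitney, *An inequality related to the isoperimetric inequality*, Bull. Amer. Math. Soc. **55** (1949), 961–962.
12. G. Schechtman, *Concentration, results and applications*, Handbook of the geometry of Banach spaces, vol. 2, North-Holland, 2003.
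13. M. Talagrand, *Concentration of measure and isoperimetric inequalities in product spaces*, Publ. Math. IHÉS **81** (1995), 73–205.
14. J. Vondrák, *A note on concentration of submodular functions*, arXiv:1005.2791, 2010.
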